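# A Short Proof of a Constant Factor Approximation for Single Sink Buy-at-Bulk

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guha, Meyerson, and Munagala gave a randomized 292-approximation for single sink buy-at-bulk network design in undirected graphs, where every edge offers the same pipe types and each type has a fixed and an incremental cost. We give a short, self-contained proof that an expected ratio of 56 is achievable in the same model. The algorithm samples demand nodes for each pipe type and inserts them into a tree by one greedy rule. The rule yields a single inequality, which bounds both the fixed and the incremental cost. No demand is redistributed, and the only subroutines are shortest paths and minimum spanning trees. Better ratios are known; the contribution is the simplicity of the proof.

**Key words.** approximation algorithms, buy-at-bulk, greedy algorithms, random sampling

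**AMS subject classifications.** 68W25, 68W20

## 1. Introduction

Capacity in a network is usually cheaper per unit when bought in large amounts. A designer who must bring many demands to one sink therefore has two competing aims: routes should share edges, and routes should be short. The single sink buy-at-bulk problem of Salman et al. [16] asks for the cheapest compromise.

Awerbuch and Azar [3] obtained a polylogarithmic approximation from tree embeddings. The first constant, 292, is due to Guha, Meyerson, and Munagala [9]. It was lowered in a series of papers [18, 11, 13, 7, 8], and the best ratio we know of is about 20.4, by Grandoni and Rothvoß [8]. Some of these papers use capacitated pipes, a model whose costs are within a factor of two of ours (section 5).

We consider the setting of [9]: an undirected graph, one sink, arbitrary positive demands, and the same pipe types on every edge. We prove the following.

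- In the incremental cost model of [9], a randomized polynomial time algorithm routes every demand on a single path at expected cost at most 56 times the optimum (Theorem 4.3). This holds even if the optimum may split demands.
- Consequently, Access Network Design as defined in [9] has a randomized 56-approximation, and the capacitated model has a randomized 112-approximation (section 5).

**Solution technique.** We grow a tree from the sink, starting with the largest pipe type. Each vertex $u$ of the tree has a label $h(u)$, the cost of carrying one more unit of demand from $u$ to the sink. A new vertex $v$, using a pipe of incremental cost $\delta$, attaches to the vertex $u$ that minimizes

$$h(u)+2\delta\,c(u,v).$$

We compare this choice with two alternatives. Comparison with the previously inserted vertex gives a telescoping sum that bounds the fixed cost. Comparison with a vertex of a larger pipe type gives a telescoping sum that bounds the incremental cost. Neither argument needs to know how much demand crosses any edge of the tree.

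**Earlier results.** The two simplest earlier proofs that we know are the following.

Gupta, Kumar, and Roughgarden [11] (see also [10]) move the demand in stages. Each stage samples nodes, builds a Steiner tree, regroups the demand using a redistribution lemma for trees, and sends the groups to random nodes. As in [9], the analysis must track the distribution of the relocated demand. Our proof keeps the sampling and needs none of the regrouping, relocation, or tracking.

Goel and Post [6] are closest to our approach. They prove a stronger statement: one tree is a 47.45-approximation for all concave cost functions at once. They call a rent-or-buy approximation, select layers from its solutions, and join the layers by the light approximate shortest path trees (LASTs) of [14]. Displacement of the demand compounds from layer to layer, and an induction shows that sufficiently separated layers absorb it. Zhao and Xiao [19] recently combined that construction with sampling. In our proof the greedy rule replaces the LAST construction, and errors do not compound, because a label already accounts for the whole route to the sink. What we need of rent-or-buy is proved in Lemma 3.2.

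Several ingredients are borrowed.

- Geometric separation of pipe types comes from [9, 11], and the sum in Lemma 3.1 appears in [12, Lemma 2.5].
- Lemma 3.2 is the sampling bound of [11, 10]. A similar nearest neighbor argument is used in [17].
- Routing through nodes of increasing type is used in the online algorithms of [15, 12].
- A score that mixes edge length with distance to the root is the Prim–Dijkstra rule of [1], and greedy insertion with inflated demands appears in [5].
- Telescoping along a traversal of a minimum spanning tree comes from [4, 14].

To our knowledge, the new step is to apply such a score in traversal order, with one label shared by all pipe types, so that one inequality controls the whole cost.

**Organization of the paper.** Section 2 defines the problem. Section 3 proves one lemma about pipe types and one about samples. Section 4 gives the algorithm and its analysis. Section 5 treats the two related models.

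## 2. Definitions and preliminaries

**DEFINITION 2.1.** *An instance of single sink buy-at-bulk consists of a connected undirected graph $G=(V,E)$ with lengths $c_e\ge0$, a sink $s$, a set $D\subseteq V\setminus\{s\}$ with demands $d_v>0$, and a list of pipe types. A pipe with fixed cost $\sigma\ge0$ and incremental cost $\delta\ge0$ carries $x$ units at cost $\sigma+\delta x$ per unit length. For $x>0$, let $f(x)$ be the minimum of $\sigma+\delta x$ over the types, and let $f(0)=0$. A routing sends $d_v$ units from each $v\in D$ to $s$ along one or more paths. If $x_e$ units cross edge $e$, the routing costs $\sum_e c_ef(x_e)$. The goal is a routing of minimum cost.*

Write $c(u,v)$ for shortest path distance and $c(v,L)=\min_{u\in L}c(v,u)$. For a vertex set $L$ containing $s$, let $\operatorname{mst}(L)$ be the length of a minimum spanning tree of $L$ under these distances, and let

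$$R(L)=\sum_{v\in D}d_v\,c(v,L).$$

The algorithm will build a tree on $D\cup\{s\}$ in this metric, with one pipe on each edge. Such a tree gives a single path routing in $G$ of no greater cost. Replace its edges by shortest paths and remove any cycles from the routes. Where several pipes share an edge of $G$, keep only the one with the smallest incremental cost.

A depth-first traversal of a tree crosses each edge twice. The triangle inequality therefore gives the following standard facts.

**(F1)** If $v_0,\dots,v_m$ is a subsequence of a preorder of a tree, then $\sum_{i=1}^m c(v_{i-1},v_i)$ is at most twice the length of the tree.

**(F2)** If a connected subgraph $H$ of $G$ contains $L$, then $\operatorname{mst}(L)$ is at most twice the length of $H$. (Apply (F1) to a spanning tree of $H$.)

For the analysis, fix an optimal routing. Let $x_e$ be its loads, let $E^*=\{e:x_e>0\}$, and let $C^*=\sum_{e\in E^*}c_ef(x_e)$.

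## 3. Single sink buy-at-bulk

### 3.1. Roadmap

Number the pipe types by increasing fixed cost. When they are well separated, type $k$ begins to compete with type $k-1$ at a load of about $\sigma_k/\delta_{k-1}$. We therefore give type $k$ to a random set $L_k$ with about one node for every $\sigma_k/\delta_{k-1}$ units of demand.

It is natural to budget $\sigma_k\operatorname{mst}(L_k)$ for connecting this set, and $\delta_{k-1}R(L_k)$ for bringing the demand to it. The two lemmas below show that these budgets sum to $O(C^*)$ in expectation. Section 4 shows that the greedy tree stays within a constant factor of them.

### 3.2. Separating the pipe types

Round every nonzero fixed or incremental cost up to a power of two. Say that one type *dominates* another if neither of its two costs is larger. Delete types one at a time as long as some type is dominated by another remaining type. Call the survivors $(\sigma_1,\delta_1),\dots,(\sigma_K,\delta_K)$, in order of fixed cost. The fixed costs strictly increase and the incremental costs strictly decrease, so

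$$\sigma_k\le\sigma_{k+1}/2,\qquad \delta_{k+1}\le\delta_k/2\qquad(1\le k<K).$$

Only $\sigma_1$ and $\delta_K$ can be zero. We charge the algorithm the rounded prices, which are at least the true ones. The function $f$ still refers to the true prices.

**LEMMA 3.1.** *For every $x>0$,*

$$\sigma_1+\sum_{k=2}^K\min\{\sigma_k,\delta_{k-1}x\}+\delta_Kx\;\le\;4f(x).$$

*Proof.* Some survivor $j$ dominates the rounded version of the type attaining $f(x)$, so $\sigma_j+\delta_jx\le2f(x)$. Bound the minimum by $\sigma_k$ for $k\le j$ and by $\delta_{k-1}x$ for $k>j$. The left side is then at most $\sum_{k\le j}\sigma_k+\sum_{k\ge j}\delta_kx\le2\sigma_j+2\delta_jx$. ∎

### 3.3. Sampling the demand

For $p>0$, a *$p$-sample* is a set that contains $s$ and contains each $v\in D$ independently with probability $q_v=\min\{1,pd_v\}$.

**LEMMA 3.2.** *If $L$ is a $p$-sample, then*

$$p\,\mathbf E[R(L)]\;\le\;\mathbf E[\operatorname{mst}(L)]\;\le\;2\sum_{e\in E^*}c_e\min\{1,px_e\}.$$

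*Proof.* For $v\in D$, let $g_v=c(v,L\setminus\{v\})$. This variable is independent of the event $v\in L$. Since either $q_v=1$ or $q_v=pd_v$,

$$pd_v\,\mathbf E[c(v,L)]=pd_v(1-q_v)\,\mathbf E[g_v]\le q_v\,\mathbf E[g_v]=\mathbf E[\mathbf 1_{v\in L}\,g_v].$$

Root a minimum spanning tree of $L$ at $s$. For $v\in L\setminus\{s\}$, the edge from $v$ to its parent has length at least $g_v$. Summing over $v$ gives the first inequality.

For the second, let each sampled demand node choose one of its paths in the optimal routing, with probability proportional to the amount sent on it. These paths, together with $s$, form a connected subgraph containing $L$. By the union bound, an edge $e$ belongs to this subgraph with probability at most $\min\{1,px_e\}$. Now apply (F2). ∎

## 4. The GRAFT algorithm

> **Algorithm GRAFT**
>
> (i) *Sample.* Let $L_1=D\cup\{s\}$ and $L_{K+1}=\{s\}$. For $2\le k\le K$, let $L_k$ be a $(\delta_{k-1}/\sigma_k)$-sample.
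>
> (ii) *Grow.* Start with the tree $T=\{s\}$ and $h(s)=0$. Run phases $k=K,K-1,\dots,1$.
>
> In phase $k$, scan $L_k$ in preorder of a minimum spanning tree of $L_k$ rooted at $s$. For each scanned $v$ not yet in $T$, choose $u\in T$ minimizing
> $$h(u)+2\delta_k\,c(u,v),$$
> breaking ties in favor of the nearer vertex. Join $v$ to $u$ by a pipe of type $k$, and set
> $$\ell(v)=c(u,v),\qquad h(v)=h(u)+\delta_k\,\ell(v).$$

After phase 1, the tree spans $D\cup\{s\}$, and we route all demand along it. Given the distances, steps (i) and (ii) take $O(K|V|^2)$ operations.

### 4.1. Analysis

A unit of demand at $v$ pays incremental cost $h(v)$ on its way to $s$. Hence $T$ costs

$$\sum_{k=1}^K\sigma_k\Lambda_k+\sum_{v\in D}d_v\,h(v),$$

where $\Lambda_k$ is the total length of the edges added in phase $k$.

Suppose that $v$ is inserted in phase $k$ and that $w$ is already in the tree at that time. The minimum score for $v$ equals $h(v)+\delta_k\ell(v)$, so

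$$h(v)+\delta_k\,\ell(v)\;\le\;h(w)+2\delta_k\,c(w,v).\tag{4.1}$$

The next two lemmas hold for every outcome of the sampling.

**LEMMA 4.1.** *For $1\le k\le K$, we have $\Lambda_k\le4\operatorname{mst}(L_k)$.*

*Proof.* Let $v_1,\dots,v_m$ be the vertices inserted in phase $k$, in order, and let $v_0=s$. Apply (4.1) with $v=v_i$ and $w=v_{i-1}$, and sum over $i$. The labels telescope, and (F1) gives

$$h(v_m)+\delta_k\Lambda_k\le2\delta_k\sum_{i=1}^mc(v_{i-1},v_i)\le4\delta_k\operatorname{mst}(L_k).$$

Since $h(v_m)\ge0$, this proves the lemma when $\delta_k>0$. If $\delta_k=0$, then $k=K$ and all scores in this phase are zero. The tie-breaking rule gives $\ell(v_i)\le c(v_{i-1},v_i)$, and (F1) again suffices. ∎

**LEMMA 4.2.** *For every $v\in D$, we have $h(v)\le3\sum_{k=1}^K\delta_k\,c(v,L_{k+1})$.*

*Proof.* Let $U_k=L_k\cup\dots\cup L_{K+1}$. This is the vertex set of $T$ after phase $k$, or at the start if $k=K+1$. The sets $U_k$ shrink as $k$ grows. We can therefore choose a nearest point $u_k$ of $U_k$ to $v$ in such a way that $u_1=v$, and $u_{k+1}=u_k$ whenever $u_k\in U_{k+1}$. Note that $u_{K+1}=s$.

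Either $u_k=u_{k+1}$, or $u_k$ was inserted in phase $k$, when $u_{k+1}$ was already in the tree. In the first case trivially, and in the second by (4.1),

$$h(u_k)-h(u_{k+1})\le2\delta_k\,c(u_k,u_{k+1})\le2\delta_k\big(c(v,u_k)+c(v,u_{k+1})\big).$$

Sum over $k=1,\dots,K$. The left side telescopes to $h(v)$. On the right, $c(v,u_1)=0$, and the coefficient of $c(v,u_{k+1})$ is at most $3\delta_k$ because the incremental costs at least halve at each step. Finally, $c(v,u_{k+1})\le c(v,L_{k+1})$, since $L_{k+1}\subseteq U_{k+1}$. ∎

**THEOREM 4.3.** *For every instance of Definition 2.1, GRAFT runs in polynomial time and returns a single path routing of expected cost at most $56\,C^*$.*

*Proof.* By Lemmas 4.1 and 4.2, the cost of $T$ is at most

$$4\sigma_1\operatorname{mst}(L_1)+\sum_{k=2}^K\Big(4\sigma_k\operatorname{mst}(L_k)+3\delta_{k-1}R(L_k)\Big)+3\delta_KR(L_{K+1}).\tag{4.2}$$

By Lemma 3.2 with $p=\delta_{k-1}/\sigma_k$, the $k$th summand has expectation at most

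$$7\sigma_k\,\mathbf E[\operatorname{mst}(L_k)]\le14\sum_{e\in E^*}c_e\min\{\sigma_k,\delta_{k-1}x_e\}.$$

For the first term, $\operatorname{mst}(L_1)\le2\sum_{e\in E^*}c_e$ by (F2). For the last, $R(L_{K+1})\le\sum_{e\in E^*}c_ex_e$, because each unit of demand at $v$ travels at least $c(v,s)$ in the optimal routing. Adding these bounds and applying Lemma 3.1, the expected cost is at most

$$14\sum_{e\in E^*}c_e\Big(\sigma_1+\sum_{k=2}^K\min\{\sigma_k,\delta_{k-1}x_e\}+\delta_Kx_e\Big)\le56\sum_{e\in E^*}c_ef(x_e)=56\,C^*.\qquad∎$$

## 5. Access Network Design and capacitated pipes

Access Network Design [2], as formulated in [9, Definition 2.2], is the problem of Definition 2.1 with extra restrictions on the input. Theorem 4.3 thus gives it an expected ratio of 56, where [9] obtains 128 by a separate argument.

In the capacitated model of [16], a pipe of type $i$ has capacity $\kappa_i>0$ and price $\sigma_i$ per unit length. Any number of pipes may be laid on an edge, and their total capacity must cover its load.

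**COROLLARY 5.1.** *The capacitated single sink problem, on an undirected graph with the same pipe types on every edge, has a randomized polynomial time algorithm with expected ratio 112.*

*Proof.* Set $\delta_i=\sigma_i/\kappa_i$ and run GRAFT. A load $x>0$ can be covered at price at most $f(x)$, since $\sigma_i\lceil x/\kappa_i\rceil\le\sigma_i+\delta_ix$ for every $i$. Conversely, suppose that pipes of total price $P$ cover $x$. Among them, the type $i$ with the smallest $\delta_i$ satisfies $\sigma_i\le P$ and $\delta_ix\le P$, so $f(x)\le2P$. Hence $C^*$ is at most twice the capacitated optimum. ∎

## 6. Conclusion

One greedy rule, applied in spanning tree order, gives a constant factor approximation for uniform single sink buy-at-bulk. The bound (4.2) holds for every outcome of the sampling, so randomness enters only through Lemma 3.2. We have not optimized the constant, and we recover neither the ratio of [8] nor the simultaneous guarantee of [6]. It would be interesting to know whether either can be obtained from a rule this simple.
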